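\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{RADIX: Communication Efficient Federated Learning\\ at the Square Root of the Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive quantization and device selection reduce the traffic of federated learning (FL), but their guarantees remain at least linear in the number $d$ of parameters. We show that this is a cost of reconstructing gradients, which training can avoid. We assume bounded Hessian entries, and no sparsity, low rank or similarity between the $M$ devices. For convex losses, competing to accuracy $\epsilon$ with every model of $\ell_1$-norm at most $R$ takes $\widetilde\Theta(M\sqrt{dLR^2/\epsilon})$ bits over the whole run, uplink and downlink together, throughout the range where this is below $Md$. For non-convex losses with initial gap $\Delta$, a point with $\|\nabla f\|_q\le\epsilon$ can be found with $\widetilde O(M d^{\max\{1/2,\,2/q\}}L\Delta/\epsilon^2)$ bits. The exponent of $d$ is optimal for every $q\in[2,\infty]$, so it has a phase transition at $q=4$. The lower bounds hold for all interactive randomized protocols, even when each device knows its entire loss function.
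\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains one model on data that stay on many devices. Models are large and links are slow, so much effort has gone into sending less. Lazy aggregation lets a device skip an upload when its gradient has barely changed \cite{lag,3pc}, and it can be combined with quantization \cite{laq}. AQUILA \cite{aquila} also adapts the precision. It encodes a gradient innovation $v\in\mathbb R^d$ with $\lfloor\log_2(1+\rho(v))\rfloor$ bits per coordinate, where
\begin{equation}\label{rho}
\rho(v)=\sqrt d\,\|v\|_\infty/\|v\|_2\in[1,\sqrt d]
\end{equation}
measures how peaked $v$ is.

These methods keep an estimate of the full gradient at the server, and even one accurate estimate can require $d$ bits. Yet greedy coordinate descent makes every partial derivative small after a number of steps that does not depend on $d$. Its output therefore has a short description. The difficulty is to find a useful coordinate when the gradient is a sum of dense vectors held by different devices. How much communication does this search require?

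We show that its cost grows as $\sqrt d$, and the ratio \eqref{rho} explains why. Let $g$ be the global gradient. A step on a uniformly random coordinate earns a fraction $1/\rho(g)^2$ of the progress of the greedy step. A very short sketch finds the largest coordinate with probability about $\rho(g)^2/d$. One of these two numbers is at least $1/\sqrt d$. Our method, RADIX (\underline{ra}ndom \underline{di}rectional probes with inde\underline{x} recovery), obtains the better of the two without knowing $\rho(g)$. We then prove that no protocol has a better exponent. Our contributions are as follows.

\begin{itemize}
\item We give protocols whose total communication is sublinear in $d$ for non-convex and convex losses (Theorems~\ref{thm:nc} and~\ref{thm:cvx}), with a linear rate under a Polyak--{\L}ojasiewicz condition. Data heterogeneity enters only through a logarithm.
\item We prove a square-root lower bound for arbitrary protocols (Theorem~\ref{thm:lb}). The hard instance hides the useful coordinates behind dense gradients that carry almost no loss. In the convex case this determines the bit complexity in $M$, $d$ and the accuracy simultaneously, up to logarithms.
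\item We determine the exponent of $d$ for stationarity in every $\ell_q$-norm with $q\ge2$. For $q\le4$ the bounds match in all parameters in the sublinear range (Theorem~\ref{thm:lbq}). For $q>4$ a gap in the dependence on the accuracy remains.
\end{itemize}

\section{Background and Related Works}
A server and $M\ge2$ devices minimize $f=\frac1M\sum_{m=1}^Mf_m$ over $\mathbb R^d$, where $d\ge2$. Device $m$ knows $f_m$. The server has no input.

\begin{definition}[Protocol]
The server has a private two-way link to each device, and all parties share random coins. On each link, the coins and the earlier bits determine who speaks next and when the link closes. The server outputs $\hat\theta\in\mathbb R^d$. The cost is the expected number of bits on all links, maximized over admissible inputs. Local computation and the number of rounds are unrestricted.
\end{definition}

\begin{assumption}\label{as}
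Each $f_m$ is differentiable, $\|\nabla f_m(0)\|_\infty\le G$, and
\[
\|\nabla f_m(\theta)-\nabla f_m(\theta')\|_\infty\le L\|\theta-\theta'\|_1\qquad\text{for all }\theta,\theta'.
\]
\end{assumption}
For twice differentiable losses, the last condition says that the Hessian entries are at most $L$ in absolute value. It is weaker than Euclidean $L$-smoothness, since eigenvalues may reach $dL$. Least squares and logistic regression with features in $[-1,1]^d$ satisfy it with $L=1$.

\begin{definition}[Training tasks]
Fix $\epsilon>0$.
\begin{itemize}
\item Task $\mathsf S_q$, for $2\le q\le\infty$. Given that $f(0)-\inf f\le\Delta$, achieve $\|\nabla f(\hat\theta)\|_q\le\epsilon$ with probability at least $0.9$. Here we set $T=L\Delta/\epsilon^2$ and $\gamma=\epsilon$.
\item Task $\mathsf C$. Given that $f$ is convex, achieve $\E f(\hat\theta)\le\min_{\|u\|_1\le R}f(u)+\epsilon$. Here we set $T=LR^2/\epsilon$ and $\gamma=LR$.
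\end{itemize}
\end{definition}
We assume $T\ge1$ and write $\Xi=\log(MdT(2+G/\gamma))$. A tilde hides powers of $\Xi$. In task $\mathsf C$ the output need not lie in the $\ell_1$-ball. Section~\ref{sec:disc} shows that this freedom is necessary.

\begin{table}[h]
\centering
\caption{Total bits under Assumption~\ref{as}, without logarithms. Earlier rates are evaluated with quantized messages and the worst-case Euclidean smoothness $dL$.}
\begin{tabular}{lccc}
\toprule
Method & $\mathsf S_4$ & $\mathsf S_\infty$ & $\mathsf C$\\
\midrule
Random coordinate descent \cite{nesterov} & $MdT$ & $MdT$ & --\\
Greedy coordinate descent \cite{nutini} & $Md^{3/2}T$ & $MdT$ & --\\
Accelerated directional search \cite{dgg} & -- & -- & $Md\sqrt T$\\
\midrule
\textbf{RADIX} & $M\sqrt d\,T$ & $M\sqrt d\,T$ & $M\sqrt{dT}$\\
\textbf{Lower bound} (when below $Md$) & $M\sqrt d\,T$ & $M\sqrt{dT}$ & $M\sqrt{dT}$\\
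\bottomrule
\end{tabular}
\end{table}

\textbf{Related works on compression.}
Unbiased compression of gradient differences saves a factor of order $\sqrt M$ \cite{marina}, and compression has recently been extended to non-Euclidean optimizers \cite{efmuon,gluon}. The resulting guarantees are still at least linear in $d$. For stochastic Lipschitz problems in the $\ell_1$ geometry, nearly $d$ bits per gradient are needed to keep the uncompressed rate \cite{mayekar}. Sublinear bounds are known for linear models with identically distributed data \cite{acharya}, and for Hessians with small trace \cite{core}. Under Assumption~\ref{as} the data are arbitrary and the trace may equal $dL$. Sketches were used to find large gradient coordinates in \cite{ivkin}. The classical $\Omega(d)$ lower bounds \cite{tl,ka} concern problems whose solutions themselves carry $d$ bits.

\textbf{Sources of our techniques.}
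Our selection rule is a crude $\ell_2$-sampler \cite{mw}, built from subsampling and bit tests \cite{cm}. Our convex method is a linear coupling \cite{ao}. Its closest predecessor is \cite{dgg}, which already combines random directional derivatives with an $\ell_1$-type mirror step, and obtains a $\sqrt d$ dependence under \emph{Euclidean} smoothness. We add a separate coordinate step so that entrywise smoothness suffices. Our lower bound builds on the Hellinger method for $\ell_\infty$-estimation \cite{bjks}, its combination with Poincar\'e inequalities \cite{ajp}, the embedding of \cite{bbcr}, and symmetrization \cite{pvz}. The new difficulty is that one party must know the masking noise almost completely. Otherwise the loss would not have a small gap.

\section{Adaptive Probing in Place of Gradient Quantization}
In RADIX, every party keeps the same copy of the model, and only scalars are transmitted.

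\subsection{Quantized probes}
\begin{definition}[Probe]
Fix a precision $\delta>0$. Let $\theta$ and $s\in\{-1,0,1\}^d$ be known to all parties. Device $m$ uploads the integer $\psi_m=\lfloor\ip{\nabla f_m(\theta)}{s}/\delta+1/2\rfloor$. The server returns $\sum_m\psi_m$ to each device, and all parties set $\mathcal P_\theta(s)=\frac\delta M\sum_m\psi_m$.
\end{definition}

\begin{lemma}\label{lem:probe}
Let $g=\nabla f(\theta)$. A probe satisfies $|\mathcal P_\theta(s)-\ip gs|\le\delta$ and costs
$O\big(M\log(2+Md(G+L\|\theta\|_1)/\delta)\big)$ bits. Moreover, for every coordinate $i$,
\begin{equation}\label{descent}
f\big(\theta-\mathcal P_\theta(e_i)e_i/L\big)\le f(\theta)-\frac{g_i^2-\delta^2}{2L}.
\end{equation}
\end{lemma}
\begin{proof}
Each rounding error is at most $\delta/2$, and $|\ip{\nabla f_m(\theta)}s|\le d(G+L\|\theta\|_1)$. This proves the first two claims. Put $\hat g=\mathcal P_\theta(e_i)$. By smoothness along $e_i$, the change in $f$ is at most $-g_i\hat g/L+\hat g^2/(2L)=((g_i-\hat g)^2-g_i^2)/(2L)$.
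\end{proof}

\subsection{Coordinate selection criterion}
Let $\ell=\lceil\log_2d\rceil$, and label the coordinates by distinct $\ell$-bit strings. Set
\[
J=\lceil\log_2(64\ell d)\rceil+1,\qquad \Lambda=256J\ell\sqrt d=O(\sqrt d\log^2d).
\]

\begin{definition}[The rule $\textsc{Select}(\theta)$]
Using the shared coins, draw $p$ uniformly from $\{1,2^{-1},\dots,2^{-(J-1)}\}$. Draw independent $\xi_1,\dots,\xi_d$, each equal to $1$ or $-1$ with probability $p/2$ each, and to $0$ otherwise. For each position $t\le\ell$ and each $c\in\{0,1\}$, probe the restriction of $\xi$ to the coordinates whose $t$-th bit is $c$. At each position, keep the value $c$ whose probe is larger in absolute value. Return the coordinate with the resulting label, or coordinate $1$ if there is none.
\end{definition}

\begin{lemma}\label{lem:select}
Let $g=\nabla f(\theta)$ and $\hat\imath=\textsc{Select}(\theta)$. Then
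\[
\E\,g_{\hat\imath}^2\ge\big(\|g\|_4^2-128d\delta^2\big)/\Lambda .
\]
\end{lemma}
\begin{proof}
We may assume $\|g\|_2^2>128d\delta^2$, since otherwise the right side is not positive. Call $i$ \emph{heavy} if $g_i^2\ge\|g\|_2^2/(2d)$. Fix a heavy $i$, and note that $|g_i|\ge8\delta$. The number $p_i=g_i^2/(32\ell\|g\|_2^2)$ lies in $[1/(64\ell d),1]$. Hence, with probability at least $1/J$, we have $p_i/2<p\le p_i$.

Condition on such a $p$ and on $\xi_i\ne0$. Let $N_{t,c}$ be the sum of $\xi_jg_j$ over those $j\ne i$ whose $t$-th bit is $c$. Then
\[
\E\sum_{t,c}N_{t,c}^2\le\ell p\|g\|_2^2\le g_i^2/32 .
\]
By Markov's inequality, with probability at least $1/2$ all $|N_{t,c}|$ are at most $|g_i|/4$. In that case each probe containing $i$ has absolute value at least $5|g_i|/8$, and each other probe has absolute value at most $3|g_i|/8$. So $\hat\imath=i$, and we conclude that
\[
\Pr(\hat\imath=i)\ge\frac1J\cdot\frac{p_i}2\cdot\frac12=\frac{g_i^2}{128J\ell\|g\|_2^2}.
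\]
By Cauchy--Schwarz, $\|g\|_2^2\le\sqrt d\|g\|_4^2$. The coordinates that are not heavy therefore contribute at most $\|g\|_2^4/(2d)\le\|g\|_4^4/2$ to $\sum_ig_i^4$. Summing over heavy $i$ gives
$\E g_{\hat\imath}^2\ge\|g\|_4^4/(256J\ell\|g\|_2^2)\ge\|g\|_4^2/\Lambda$.
\end{proof}

Algorithm~\ref{alg:nc} repeats this selection. Algorithm~\ref{alg:cvx} is the accelerated variant for convex losses. It accumulates dense probes over time, so that peaks of the gradient emerge gradually.

\begin{algorithm}[h]
\caption{RADIX}\label{alg:nc}
\begin{algorithmic}[1]
\State Set $\theta^0=0$.
\For{$k=0,\dots,K-1$}
\State $i_k=\textsc{Select}(\theta^k)$ and $\theta^{k+1}=\theta^k-\mathcal P_{\theta^k}(e_{i_k})e_{i_k}/L$.
\EndFor
\State Output $\theta^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Accelerated RADIX}\label{alg:cvx}
\begin{algorithmic}[1]
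\State Set $\theta^0=0$, $A_k=k(k+1)/2$, $\eta=1/(4LdR^2)$ and $V=\{\pm Re_1,\dots,\pm Re_d\}$.
\For{$k=1,\dots,K$}
\State Let $z^k$ be the mean of $v\in V$ under weights proportional to $\exp(-\eta\sum_{j<k}\ip{h^j}v)$.
\State $x^k=(A_{k-1}\theta^{k-1}+kz^k)/A_k$.
\State Draw a uniform coordinate $i$ and a uniform $s\in\{\pm1\}^d$ from the shared coins.
\State $\theta^k=x^k-\mathcal P_{x^k}(e_i)e_i/L$ and $h^k=k\,\mathcal P_{x^k}(s)\,s$.
\EndFor
\State Output $\theta^K$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Derivation and Analysis of RADIX}
Assumption~\ref{as} is in force throughout this section.

\subsection{Convergence analysis for the non-convex case}
\begin{theorem}\label{thm:nc}
For every $q\in[2,\infty]$, Algorithm~\ref{alg:nc} with suitable $K$ and $\delta$ solves $\mathsf S_q$ with
\[
O\big(M\,T\,d^{\max\{1/2,\,2/q\}}\;\Xi\log^3d\big)\ \text{bits}.
\]
\end{theorem}
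\begin{proof}
Put $\epsilon_4=\epsilon\,d^{-\max\{0,\,1/q-1/4\}}$. Then $\|g\|_4\le\epsilon_4$ implies $\|g\|_q\le\epsilon$. Choose
\[
K=\lceil40\Lambda L\Delta/\epsilon_4^2\rceil,\qquad\delta^2=\frac{\epsilon_4^2}{20(\Lambda+128d)} .
\]
Write $g^k=\nabla f(\theta^k)$. Summing \eqref{descent} shows that, on every run,
\begin{equation}\label{energy}
\sum_{k<K}(g^k_{i_k})^2\le2L\Delta+K\delta^2 .
\end{equation}
Taking expectations and using Lemma~\ref{lem:select},
\[
\frac1K\sum_{k<K}\E\|g^k\|_4^2\le\frac{2\Lambda L\Delta}K+(\Lambda+128d)\delta^2\le\frac{\epsilon_4^2}{10}.
\]
Markov's inequality gives the required success probability.

By \eqref{energy} and Cauchy--Schwarz, $L\|\theta^k\|_1\le\sqrt{K(2L\Delta+K\delta^2)}+K\delta$ for all $k$. Lemma~\ref{lem:probe} then bounds the cost of each probe by $O(M\Xi)$. There are $(2\ell+1)K$ probes, and $K=O(Td^{\max\{1/2,2/q\}}\log^2d)$.
\end{proof}

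\begin{remark}[Compared to gradient reconstruction]
Let all devices hold $\frac L2\ip\sigma\theta^2-2\epsilon\ip\sigma\theta$ for an unknown $\sigma\in\{\pm1\}^d$. Here $T=2$. Any estimate of $\nabla f(0)$ within $\epsilon$ in $\ell_\infty$ reveals $\sigma$, and so costs $\Omega(d)$ bits. For fixed $M$, the whole run of RADIX costs $\widetilde O(\sqrt d)$ bits.
\end{remark}

\subsection{Convergence analysis under a Polyak--{\L}ojasiewicz condition}
\begin{corollary}
Suppose also that $\|\nabla f(\theta)\|_4^2\ge2\mu(f(\theta)-f^*)$ for all $\theta$, where $f^*=\inf f$ and $0<\mu\le L\Lambda$. Then the iterates of Algorithm~\ref{alg:nc} satisfy
\[
\E f(\theta^K)-f^*\le\Big(1-\frac\mu{L\Lambda}\Big)^K\big(f(0)-f^*\big)+\frac{(\Lambda+128d)\delta^2}{2\mu}.
\]
\end{corollary}
\begin{proof}
Let $\phi_k=\E f(\theta^k)-f^*$. Lemmas~\ref{lem:probe} and~\ref{lem:select} give
$\phi_{k+1}\le(1-\frac\mu{L\Lambda})\phi_k+\frac{(\Lambda+128d)\delta^2}{2L\Lambda}$. Iterating proves the claim.
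\end{proof}
The hypothesis follows from the same inequality in $\ell_\infty$, which is what drives the linear rate of greedy coordinate descent \cite{nutini}. Thus $\widetilde O(\sqrt d)$ scalars per device achieve the guaranteed progress of one greedy step.

\subsection{Convergence analysis for the convex case}
\begin{theorem}\label{thm:cvx}
Algorithm~\ref{alg:cvx} with suitable $K$ and $\delta$ solves $\mathsf C$ with $O(M\sqrt{dT\log d}\;\Xi)$ bits.
\end{theorem}
\begin{proof}
Take $K=\lceil\sqrt{24dT\ln(2d)}\rceil$ and $\delta=\min\{\epsilon/(6R),\sqrt{L\epsilon/(3K)}\}$. Fix $u$ with $\|u\|_1\le R$, and write $g^k=\nabla f(x^k)$. Convexity and the definition of $x^k$ give
\begin{equation}\label{c1}
A_kf(x^k)\le A_{k-1}f(\theta^{k-1})+kf(u)+k\ip{g^k}{z^k-u}.
\end{equation}
Averaging \eqref{descent} over the coordinate gives
\begin{equation}\label{c2}
\E f(\theta^k)\le\E f(x^k)-\frac{\E\|g^k\|_2^2}{2Ld}+\frac{\delta^2}{2L}.
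\end{equation}
Since $\E ss^\top=I$, $\|s\|_\infty=1$ and $\|z^k-u\|_1\le2R$, we also have
\begin{equation}\label{c3}
k\,\E\ip{g^k}{z^k-u}\le\E\ip{h^k}{z^k-u}+2R\delta k,\qquad
\E\|h^k\|_\infty^2\le2k^2\big(\E\|g^k\|_2^2+\delta^2\big).
\end{equation}
Let $\Phi_k=\sum_{v\in V}\exp(-\eta\sum_{j\le k}\ip{h^j}v)$. By Hoeffding's lemma,
$\ln(\Phi_k/\Phi_{k-1})\le-\eta\ip{h^k}{z^k}+\eta^2R^2\|h^k\|_\infty^2/2$. Moreover $\Phi_0=2d$, and $\ln\Phi_K\ge-\eta\sum_k\ip{h^k}u$ because $u$ lies in the convex hull of $V$. Hence
\begin{equation}\label{c4}
\sum_k\ip{h^k}{z^k-u}\le4LdR^2\ln(2d)+\frac1{8Ld}\sum_k\|h^k\|_\infty^2 .
\end{equation}
Combine \eqref{c1} with $A_k$ times \eqref{c2}, sum over $k$, and apply \eqref{c3} and \eqref{c4}. The coefficient of $\E\|g^k\|_2^2$ is $k^2/(4Ld)-A_k/(2Ld)\le0$. Dividing by $A_K\ge K^2/2$, we obtain
\[
\E f(\theta^K)-f(u)\le\frac{8LdR^2\ln(2d)}{K^2}+2R\delta+\frac{K\delta^2}L\le\epsilon .
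\]

It remains to bound the size of the iterates on every run. Put $D=R+(G+K\delta)/L$. We have $f(z^k)\le f(0)+GR+LR^2/2$, and a coordinate step raises $f$ by at most $\delta^2/(2L)$. By convexity and induction, $f(x^k)\le f(0)+LD^2/2$.

Let $b=|g^k_i|/L$. The exact coordinate step from $x^k$ lowers $f$ by at least $Lb^2/2$, while $f(x)\ge f(0)-G\|x\|_1$ everywhere. Therefore $b^2\le D^2+2D(\|x^k\|_1+b)$. With $\chi_k=(1+\|x^k\|_1/D)^{1/2}$, this says $b\le D(1+\sqrt2\chi_k)$. Since $\|x^{k+1}\|_1\le\max\{R,\|x^k\|_1+b+\delta/L\}$, it follows that $\chi_{k+1}\le\chi_k+\sqrt2$. As $x^1=0$, we get $\|x^k\|_1\le2k^2D$. By Lemma~\ref{lem:probe}, each of the $2K$ probes costs $O(M\Xi)$ bits.
\end{proof}

\section{Lower Bounds and Discussion}
A protocol could use its knowledge of the local losses in ways that have nothing to do with gradients. The next theorem covers all such protocols.

\begin{theorem}\label{thm:lb}
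There are absolute constants $c,d_0>0$ with the following property. If $d\ge d_0$, $T\ge600$ and $G\ge2000Md\gamma$, then every protocol for $\mathsf C$, and every protocol for any $\mathsf S_q$, costs at least
\[
c\,M\min\{d,\sqrt{dT}\}\ \text{bits}.
\]
This holds even if every $f_m$ is a convex polynomial of degree at most two.
\end{theorem}

The proof hides a few large partial derivatives under a dense mask. A generic mask would make the gap $f(0)-\inf f$ too large. We prevent this by giving the loss high curvature along the mask. The devices that hold this curvature then know the mask up to one bit per block, so we need a communication problem that stays hard with this side information.

\subsection{The masked spike problem}
Fix integers $H\ge1$ and $N\ge3$, and let $n=H^2$. Let $\sigma\in\{-1,0,1\}^n$ have independent entries with probabilities $\frac14,\frac12,\frac14$. Let $y$ be an independent uniform bit. For $b\in\mathbb Z_N^n$, let $\nu_b$ be the law of $(b+y\sigma\bmod N,\ \sigma)$.

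\begin{definition}[Masked spike problem]
In a \emph{block}, Bob receives a uniform $Y\in\mathbb Z_N^n$. If the block is \emph{quiet}, Alice receives $X\sim\nu_Y$. If it is \emph{spiked}, she receives $X\sim\nu_{Y+He_i}$ for an independent uniform $i\le n$.

The problem has $S$ groups of $r$ blocks. Independently, each group is entirely quiet with probability $1/2$, and otherwise has one spiked block, chosen uniformly. Given these choices, the blocks are independent. The transcript must name one block in each group. Its \emph{score} is the number of named blocks that are spiked.
\end{definition}

The first lemma is a variant of the metric cotype inequality for Hilbert space \cite{mn}.

\begin{lemma}\label{lem:fourier}
Let $F$ map $\mathbb Z_N^n$ to a Hilbert space. For independent $b$, $i$ and $\sigma$, with $b$ and $i$ uniform,
\[
\E\|F(b+He_i)-F(b)\|^2\le4\,\E\|F(b-\sigma)-F(b)\|^2 .
\]
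\end{lemma}
\begin{proof}
By Parseval's identity it suffices to treat a character $F(b)=\exp(\sqrt{-1}\ip\omega b)$. Put $\zeta=\sum_i\sin^2(\omega_i/2)$. Since $|\sin Ht|\le H|\sin t|$ and $n=H^2$, the left side equals $\frac4n\sum_i\sin^2(H\omega_i/2)\le4\min\{1,\zeta\}$. The expectation on the right equals $2-2\prod_i\cos^2(\omega_i/2)\ge2-2e^{-\zeta}\ge\min\{1,\zeta\}$.
\end{proof}

We measure information in nats and write $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use the standard inequalities $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$.

\begin{lemma}\label{lem:block}
Consider a private-coin two-party protocol on one block, with transcript $\Pi$. Let $\mathcal I=I(\Pi;X\mid Y)+I(\Pi;Y\mid X)$, evaluated on a quiet block. Then the laws of $\Pi$ on a quiet block and on a spiked block are within total variation distance $8\sqrt{\mathcal I}$.
\end{lemma}
\begin{proof}
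Let $P_{b',b}$ be the law of $\Pi$ when Alice's input is drawn from $\nu_{b'}$ and Bob's input is $b$. Put $F(b)=\sqrt{P_{b,b}}$. On a quiet block, let $U_{X,Y}$ and $U_X$ be the laws of $\Pi$ given $(X,Y)$ and given $X$. The two terms of $\mathcal I$ bound $\E\,\mathsf h^2(U_{X,Y},P_{Y,Y})$ and $\E\,\mathsf h^2(U_{X,Y},U_X)$, respectively. Hence
\[
\E\big\|F(Y)-\sqrt{U_X}\big\|^2\le2\mathcal I .
\]
Write $X=(a,\sigma)$. Then $a$ is uniform and independent of $(\sigma,y)$, and $Y=a-y\sigma$. So the last display is an average over the two choices $Y=a$ and $Y=a-\sigma$. The triangle inequality gives $\E\|F(a-\sigma)-F(a)\|^2\le8\mathcal I$. By Lemma~\ref{lem:fourier}, with $b'=b+He_i$,
\begin{equation}\label{diag}
\E\,\mathsf h^2(P_{b',b'},P_{b,b})\le32\mathcal I .
\end{equation}
The rectangle property of protocols survives averaging over Alice's input, so $P_{b',b}(\tau)=p_{b'}(\tau)q_b(\tau)$ for some nonnegative functions $p_{b'}$ and $q_b$. Multiply $q_b+q_{b'}\ge2\sqrt{q_bq_{b'}}$ by $\sqrt{p_bp_{b'}}$ and sum over $\tau$. This gives the Pythagorean inequality of \cite{bjks},
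\[
\mathsf h^2(P_{b',b},P_{b,b})+\mathsf h^2(P_{b',b'},P_{b,b'})\le2\,\mathsf h^2(P_{b',b'},P_{b,b}).
\]
With \eqref{diag}, we get $\E\,\mathsf h^2(P_{b+He_i,b},P_{b,b})\le64\mathcal I$. The two laws in the statement are the averages of $P_{b,b}$ and of $P_{b+He_i,b}$. Convexity of total variation and Jensen's inequality finish the proof.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $r\ge4$. If a protocol for the masked spike problem exchanges at most $B$ bits and has expected score at least $S/4$, then $B\ge Sr/3072$.
\end{lemma}
\begin{proof}
By averaging, we may assume that the protocol is deterministic. Number the blocks by $l=1,\dots,Sr$, and now let $X=(X_l)$ and $Y=(Y_l)$ denote the full inputs. Let $W$ record which blocks are spiked. Let $E_l$ be the event that the group of $l$ is quiet.

Let $\alpha_l$ be the probability that $l$ is named given that $l$ is spiked, and let $\alpha'_l$ be that probability given $E_l$. The score condition says that the average of $\alpha_l$ is at least $1/2$. The average of $\alpha'_l$ is $1/r\le1/4$.

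We build a protocol on one block by placing its input at position $l$. The parties publicly sample $Z=(W,X_{<l},Y_{>l})$ conditionally on $E_l$. Given $Z$, Alice privately samples $X_{>l}$ and Bob privately samples $Y_{<l}$. They then run the given protocol. It names $l$ with probability $\alpha'_l$ if the input block is quiet, and with probability $\alpha_l$ if it is spiked. Apply Lemma~\ref{lem:block} for each value of $Z$ and use Jensen's inequality. This gives $\alpha_l-\alpha'_l\le8\sqrt{\mathcal I_l}$, where
\begin{align*}
\mathcal I_l&=I(\Pi;X_l\mid Y_l,Z,E_l)+I(\Pi;Y_l\mid X_l,Z,E_l)\\
&\le I(\Pi;X_l\mid Y,X_{<l},W,E_l)+I(\Pi;Y_l\mid X,Y_{>l},W,E_l)\\
&\le2I(\Pi;X_l\mid Y,X_{<l},W)+2I(\Pi;Y_l\mid X,Y_{>l},W).
\end{align*}
The first inequality holds because the added conditioning variables are conditionally independent of block $l$. The second holds because $E_l$ is determined by $W$ and has probability $1/2$.

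By the chain rule, $\sum_l\mathcal I_l\le2I(\Pi;X\mid Y,W)+2I(\Pi;Y\mid X,W)\le4B\ln2\le3B$. Averaging over $l$ gives $1/4\le8\sqrt{3B/(Sr)}$, which is the claim.
\end{proof}

\subsection{Embedding the problem in federated training}
Let $M_1=\lceil M/2\rceil$ and $M_2=\lfloor M/2\rfloor$. Given a convex quadratic form $Q$, a number $\kappa>0$ and vectors $w,b_1,\dots,b_{M_2}$, define
\begin{equation}\label{share}
f_m(\theta)=\frac M{M_1}\Big(Q(\theta)-\kappa\Big\langle w+\sum_jb_j,\theta\Big\rangle\Big)\quad(m\le M_1),\qquad
f_{M_1+j}(\theta)=M\kappa\ip{b_j}\theta\quad(j\le M_2).
\end{equation}
Then $f(\theta)=Q(\theta)-\kappa\ip w\theta$. If the Hessian entries of $Q$ are at most $L/2$ in absolute value, every $f_m$ has the smoothness required by Assumption~\ref{as}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{The instance.} Set
\[
S=\min\Big\{\Big\lfloor\frac T{600}\Big\rfloor,\Big\lfloor\frac d{d_0}\Big\rfloor\Big\},\quad
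r=\Big\lfloor\sqrt{\frac d{2000S}}\Big\rfloor,\quad
H=\big\lceil\sqrt{1000r}\,\big\rceil,\quad N=200dH .
\]
Take $d_0$ large enough to force $r\ge10$ and $\lceil\log_2r\rceil\le r/6144$. Then $H\ge100$, $Srn\le d$ and $Sr=\Omega(\min\{d,\sqrt{dT}\})$.

Assign disjoint sets of $n$ coordinates to the $Sr$ blocks, and extend all vectors by zero. Draw the masks $(\sigma_l,y_l)$ and the set $P$ of spike coordinates as in the masked spike problem. Draw the entries of the $b_j$ on these $Srn$ coordinates independently and uniformly from $\{0,\dots,N-1\}$. Put $\lambda=L/3$. Let $\beta=4\epsilon$ for task $\mathsf S_q$, and let $\beta=\lambda R/S$ for task $\mathsf C$. Use \eqref{share} with
\[
Q(\theta)=\frac\lambda2\|\theta\|_2^2+\frac\lambda{20}\sum_l\ip{\sigma_l}\theta^2,\qquad
w=\sum_ly_l\sigma_l+H\sum_{p\in P}e_p,\qquad\kappa=\frac\beta H .
\]
The Hessian entries of $Q$ are at most $1.1\lambda<L/2$, and $\|\nabla f_m(0)\|_\infty\le2M\kappa N=400Md\beta\le G$. So Assumption~\ref{as} holds. Write $\mathcal E=\beta^2/\lambda$ and $t_l=\ip{\sigma_l}\theta$. Then
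\begin{equation}\label{split}
f(\theta)=\Big[\frac\lambda2\|\theta\|_2^2-\beta\sum_{p\in P}\theta_p\Big]+\sum_l\Big(\frac\lambda{20}t_l^2-\kappa y_lt_l\Big).
\end{equation}
The bracket is at least $-|P|\mathcal E/2$. The last sum is at least $-5Sr\kappa^2/\lambda\ge-S\mathcal E/200$.

\emph{A stationary point reveals the spikes.} In task $\mathsf S_q$ we have $f(0)-\inf f\le S\mathcal E=48S\epsilon^2/L\le\Delta$, so the instance is admissible. If $\|\nabla f(\hat\theta)\|_q\le\epsilon$, then $\|\nabla Q(\hat\theta)-\kappa w\|_\infty\le\beta/4$. The entries of $\kappa w$ are at least $0.99\beta$ on $P$ and at most $0.01\beta$ elsewhere. In each group, name the block containing a largest entry of $\nabla Q(\hat\theta)$. The expected score is at least $0.9\,\E|P|=0.45S$.

\emph{A small loss reveals the spikes.} In task $\mathsf C$ we have $\epsilon\le S\mathcal E/200$. The point $u=(\beta/\lambda)\sum_{p\in P}e_p$ satisfies $\|u\|_1\le R$ and
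\[
f(u)\le\Big(-\frac12+\frac1{20}+\frac1H\Big)|P|\mathcal E\le-0.44|P|\mathcal E .
\]
In each group, name the block containing a largest entry of $\hat\theta$, and let $C$ be the score. If a spike $p$ is missed, another coordinate of its group is at least $\hat\theta_p$. That group then contributes at least $\min_{t\ge0}(\lambda t^2-\beta t)=-\mathcal E/4$ to the bracket in \eqref{split}. Therefore
\[
f(\hat\theta)\ge-(|P|+C)\mathcal E/4-S\mathcal E/200 .
\]
Comparing with $\E f(\hat\theta)\le\E f(u)+\epsilon$ gives $\E C\ge0.76\,\E|P|-0.04S=0.34S$.

\emph{Reduction to two parties.} Suppose the FL protocol costs $B$. Under our distribution, some device $M_1+j$ exchanges at most $B/M_2$ bits in expectation. Given a masked spike input, Bob plays this device with $b_j=Y$. Alice holds all $\sigma_l$ and $a=Y+w\bmod N$, with entries in $\{0,\dots,N-1\}$. She samples the other vectors $b_{j'}$, uses $a$ in place of $w+b_j$, and plays the server and all other devices. The protocol is extended arbitrarily to inadmissible inputs.

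Alice and Bob abort if their link would exceed $100B/M_2$ bits. Alice then announces one block per group, using $S\lceil\log_2r\rceil$ bits. She can apply either naming rule above because she knows $Q$ and $\hat\theta$.

The simulation is exact unless reduction modulo $N$ changes some entry of $Y+w$, or the exact run would be aborted. The first event has probability at most $2dH/N=1/100$. The second has probability at most $1/100$ by Markov's inequality. So the expected score is at least $0.34S-0.02S\ge S/4$. Lemma~\ref{lem:sum} gives
\[
100B/M_2+S\lceil\log_2r\rceil\ge Sr/3072 .
\]
By the choice of $d_0$, we conclude that $B=\Omega(MSr)$.
\end{proof}

For small $q$ there is a second obstruction: the solution itself carries many bits.

\begin{theorem}\label{thm:lbq}
Under the conditions of Theorem~\ref{thm:lb}, every protocol for $\mathsf S_q$ costs $\Omega(M\min\{d,Td^{2/q}\})$ bits.
\end{theorem}
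\begin{proof}
For $q=\infty$ this follows from Theorem~\ref{thm:lb}, so let $q<\infty$. Put $k=\min\{d,\lfloor Td^{2/q}/81\rfloor\}$ and $n=\lfloor d/k\rfloor$, so that $nk\ge d/2$. Let $\mathbf 1_1,\dots,\mathbf 1_k$ be the indicators of disjoint sets of $n$ coordinates. Use \eqref{share} with
\[
Q(\theta)=\frac L4\sum_l\ip{\mathbf 1_l}\theta^2,\qquad w=\sum_ly_l\mathbf 1_l,\qquad
\kappa=2\epsilon\Big(\frac{10}{nk}\Big)^{1/q}\le9\epsilon d^{-1/q}.
\]
Here the $y_l$ are independent uniform bits. Each $b_j$ is constant on each block, with independent uniform values in $\{0,\dots,99\}$. The gap is at most $k\kappa^2/L\le\Delta$, and $\|\nabla f_m(0)\|_\infty\le100M\kappa\le G$.

On block $l$, every partial derivative of $f$ equals $\frac L2\ip{\mathbf 1_l}\theta-\kappa y_l$. Let $\hat y_l$ be the bit nearest to $\frac L{2\kappa}\ip{\mathbf 1_l}{\hat\theta}$. Each wrong bit adds at least $n(\kappa/2)^q$ to $\|\nabla f(\hat\theta)\|_q^q$, so a successful run has at most $k/10$ wrong bits. The expected fraction of wrong bits is thus at most $0.19$. By Fano's inequality, $I(y;\hat y)\ge0.29k$ bits.

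Fix $j$. The inputs of all devices other than $M_1+j$ depend on $y$ only through $w+b_j$. On each block, this sum reveals $y_l$ with probability $1/100$ and otherwise leaves it uniform. The output is determined by those inputs, the coins, and the link of device $M_1+j$. That link must therefore carry at least $0.28k$ bits in expectation. Summing over $j$ proves the theorem.
\end{proof}

\subsection{Discussion}\label{sec:disc}
Combining the four theorems gives the main conclusion.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lb}, the optimal number of bits is
\begin{itemize}
\item $\widetilde\Theta(M\sqrt{dT})$ for $\mathsf C$, whenever $T\le d$;
\item $\widetilde\Theta(MTd^{2/q})$ for $\mathsf S_q$ with $q\le4$, whenever $Td^{2/q}\le d$;
\item $\widetilde\Theta(Md^{\max\{1/2,2/q\}})$ for $\mathsf S_q$ with any $q\in[2,\infty]$, at fixed $T$.
\end{itemize}
\end{corollary}

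\textbf{Free downlink.} The dependence on $d$ does not come from charging the server's messages. In the reduction, Alice and Bob can exchange all uplink messages and both simulate the server. Hence the uplink alone needs $\Omega(\min\{d,\sqrt{dT}\})$ bits.

\textbf{Constrained outputs.} If task $\mathsf C$ required $\|\hat\theta\|_1\le R$, the saving would vanish. Take $M=2$, $f_1=-\ip a\theta$ and $f_2=-\ip b\theta$ with $a,b\in\{0,1\}^d$. The minimum over the ball is $-R$ if the supports of $a$ and $b$ meet, and is at least $-R/2$ otherwise. A feasible output of accuracy $R/8$ would then decide set disjointness, which needs $\Omega(d)$ bits \cite{razborov}.

\textbf{Limitations.} RADIX saves bits by using many short rounds, so it does not help when latency dominates. Our lower bounds use polynomially large heterogeneity $G/\gamma$. The upper bounds tolerate this at logarithmic cost, but nearly homogeneous data may allow cheaper protocols.

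\section{Conclusions and Future Work}
Under entrywise smoothness, an entire federated training run can cost far less than one exchange of gradients. For convex losses with an $\ell_1$-bounded comparator, and for stationarity in $\ell_q$ with $q\ge4$, the optimal dependence on the model size is $\sqrt d$. Two questions remain open. For $\mathsf S_\infty$, the dependence on the accuracy lies between $\sqrt T$ and $T$. We also do not know how many rounds are needed to attain the optimal number of bits.

\end{document}
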